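# Minimum Cuts and B-Stationary Points of Gradient-$L^0$-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dittrich, Herberg, Herzog and Müller characterized the B-stationary points of discretized problems with a bound on the support of the gradient. Their characterization has one equation for each member of a family of vertex sets, and this family can be exponentially large. We replace it by a family of disjoint sets that gives the least possible number of equations and is computed by maximum flows. We then show that B-stationary points can also be found efficiently. For a strongly convex quadratic objective with polynomially bounded condition number on a quasi-uniform mesh, an exact local minimizer is computed in polynomial time, without any nondegeneracy assumption. The results cover Dirichlet conditions and color images. For nondifferentiable convex objectives, both tasks are shown to be hard.

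## 1. Introduction

Sparsity is a natural requirement in the placement of control devices (Stadler, 2009) and in image reconstruction (Storath et al., 2015). The most direct way to impose it is to bound the size of a support. Gotoh, Takeda, Tono (2018) expressed such bounds in $\mathbb R^n$ through a difference of convex (DC) functions, and Dittrich, Wachsmuth (2025) did so in function spaces.

Dittrich, Herberg, Herzog, Müller (2025), cited below as DHHM, bound the support of the gradient instead. In the space $U_h$ of continuous, piecewise affine finite element functions, their problem reads

$$
\begin{aligned}
\text{Minimize}\quad & f(u_h)\quad\text{where } u_h\in U_h\\
\text{s.t.}\quad & \|\nabla u_h\|_0\le K,
\end{aligned}
\tag{1.1}
$$

where $\|\nabla u_h\|_0$ is the total volume of the cells on which $u_h$ is not constant. Their main result (DHHM, Theorem 4.12) states that a feasible point with nodal vector $u$ is Bouligand-stationary (B-stationary) if and only if

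$$
\sum_{\ell\in V}\nabla f(u)_\ell=0\quad\text{for all }V\in\mathcal V(u).
\tag{1.2}
$$

The family $\mathcal V(u)$ consists of the connected vertex sets whose values can be shifted by a small common amount without exceeding the budget $K$.

This leaves two questions. The first is whether (1.2) can be *tested* efficiently. The sets in $\mathcal V(u)$ overlap and can be exponentially numerous; when $K$ is the volume of the domain, every connected set is a member. The second is whether a point satisfying (1.2) can be *computed* efficiently. DHHM point out that the limit points of their DC algorithm are in general not B-stationary.

For the plain constraint $\|x\|_0\le K$, the first question does not arise, since B-stationarity splits into conditions on single coordinates (Beck, Eldar, 2013). Birgin, Martínez (2026) use such a splitting to obtain B-stationary limit points under partitioned cardinality constraints, and Olikier, Gallivan, Absil (2023) obtain them on stratified sets. Projected gradient descent has the same property on any closed set (Olikier, Waldspurger, 2024), but for (1.1) each projection is itself a global problem of Potts type. These guarantees are asymptotic.

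When the $L^0$-term is a penalty instead of a constraint, Zhang, Xiu, Qi (2026) characterize local minimizers, and Landrieu, Obozinski (2017) and Fan, Guan (2018) give algorithms based on graph cuts. There is no budget in that setting, and the family $\mathcal V(u)$ has no counterpart.

### Contributions

We answer the first question in general, and the second for well-conditioned convex problems on quasi-uniform meshes. Let $n$ be the number of free vertices and $n_S$ the number of cells.

**A minimal characterization (Theorem 3.4).** At every feasible point there are at most $n$ *disjoint* vertex sets such that B-stationarity is equivalent to (1.2) for these sets alone. They do not depend on $f$, and no smaller system of linear equations describes the condition. They are found with $n$ maximum flow computations, and in nearly linear time on planar meshes. The theorem also covers Dirichlet conditions and the image reconstruction problem, for which DHHM note that their result does not directly apply.

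**Exact local minimizers (Theorem 4.6).** Let $f$ be smooth and strongly convex with condition number $\kappa$. From any feasible point, Algorithm 1 reaches an exact local minimizer that is at least as good after

$$
n_S\,(8\kappa n^3)^{O(\Delta)}
$$

iterations. Here $\Delta$ is the ratio of the largest vertex patch to the smallest cell, which is bounded on shape-regular, quasi-uniform meshes. An iteration consists of polynomially many maximum flows and minimizations of $f$ over subspaces. On *every* mesh, $O(n_S\kappa n^3\log(2\kappa n))$ iterations give an exact local minimizer for a budget that is within one vertex patch of $K$.

**Hardness (Section 5).** Without differentiability, testing B-stationarity is coNP-hard and computing a B-stationary point is NP-hard, even for strongly convex $f$ on a uniform one-dimensional mesh. For quadratic $f$, the weaker property of M-stationarity is NP-hard to test.

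Several ingredients are borrowed. The first result rests on the cut trees of Gomory, Hu (1961). Searching only the cuts of such a tree for one with nonzero total weight is the mechanism behind the minimum odd cut algorithm of Padberg, Rao (1982) and its generalization by Goemans, Ramakrishnan (1995).

In the algorithm, splitting along a cut and reoptimizing follows cut pursuit (Landrieu, Obozinski, 2017). Tentatively discarding small entries follows forward-backward greedy methods (Zhang, 2011; Liu, Fujimaki, Ye, 2014) and the rank reduction of Olikier, Gallivan, Absil (2023). Permanently fixing part of the support is in the spirit of Tardos (1985) and of safe screening (El Ghaoui, Viallon, Rabbani, 2012). The central new step is Lemma 4.4. It shows that whenever nothing can be fixed, one of the cut moves makes quantifiable progress.

### Structure

Section 2 fixes the setting and recalls cut trees. Section 3 determines the linear span of the tangent cone and derives the optimality conditions. Section 4 presents the algorithm and bounds its number of iterations. Section 5 contains the hardness results.

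## 2. Notation and Preliminaries

The *vertices* are $0,1,\dots,n$ with $n\ge1$. The *cells* are nonempty subsets $S_1,\dots,S_{n_S}$ of the vertex set, with weights $\nu_i>0$. For a set $J$ of cell indices, put $\nu(J):=\sum_{i\in J}\nu_i$.

The unknown is $u=(u_1,\dots,u_n)\in\mathbb R^{n\times c}$ with $u_\ell\in\mathbb R^c$, and we always set $u_0:=0$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on $\mathbb R^c$ and $\mathbb R^{n\times c}$. The oscillation on a cell and the set of non-constant cells are

$$
\operatorname{osc}_i(u):=\max_{a,b\in S_i}|u_a-u_b|\le\sqrt2\,\|u\|,
\qquad
I(u):=\{i\mid \operatorname{osc}_i(u)>0\}.
$$

Given $K\ge0$ and $f\colon\mathbb R^{n\times c}\to\mathbb R$, we study the problem

$$
\begin{aligned}
\text{Minimize}\quad & f(u)\quad\text{where } u\in\mathbb R^{n\times c}\\
\text{s.t.}\quad & \nu(I(u))\le K,
\end{aligned}
\tag{2.1}
$$

and denote its feasible set by $F$. A point $u\in F$ is *B-stationary* if $f'(u;d)\ge0$ for all $d$ in the Bouligand tangent cone $\mathcal T_F(u)$. The polar of this cone is the Fréchet normal cone $\widehat{\mathcal N}_F(u)$.

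**Example 2.1.**

1. Let $c=1$, let the $S_i$ be the vertex sets of the simplices of a mesh, and let $\nu_i$ be their volumes. If vertex $0$ belongs to no cell, then (2.1) is (1.1).
2. Homogeneous Dirichlet conditions are obtained by identifying all boundary vertices with $0$.
3. In the Potts problem of DHHM, the cells are pairs of neighboring pixels and $c$ is the number of color channels.

For a vertex set $V$, let

$$
\delta(V):=\{i\mid S_i\cap V\ne\emptyset\text{ and }S_i\not\subseteq V\}
$$

be the set of cells split by $V$. For $V\subseteq\{1,\dots,n\}$, $\xi\in\mathbb R^c$ and $g\in\mathbb R^{n\times c}$, we write $\chi_V\xi$ for the vector that equals $\xi$ on $V$ and zero elsewhere, and $g(V):=\sum_{\ell\in V}g_\ell$. Note that $I(\chi_V\xi)\subseteq\delta(V)$. Two mesh constants will be used:

$$
\omega:=\max_{1\le\ell\le n}\nu\big(\delta(\{\ell\})\big),
\qquad
\Delta:=\Big\lceil \frac{\omega}{\min_i\nu_i}\Big\rceil .
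$$

For a set $J$ of cells, the function $\operatorname{cut}_J(V):=\nu(\delta(V)\setminus J)$ is the cut function of a weighted hypergraph. It is therefore symmetric and submodular, and the following classical result applies to it.

**Theorem 2.2 (Cut trees).** *There is a tree on $\{0,\dots,n\}$ with the following property. For every tree edge $\{a,b\}$, the two components left after deleting it minimize $\operatorname{cut}_J$ among all sets that contain exactly one of $a$ and $b$. Such a tree can be computed with $n$ maximum flow computations in networks of size $O(n+\sum_i\#S_i)$.*

This is due to Gomory, Hu (1961) for graphs. See Goemans, Ramakrishnan (1995) for symmetric submodular functions, and Lawler (1973) for the reduction of hypergraph cuts to flows.

For each $J$ we fix one such tree and root it at $0$. For $\ell\ge1$, let $\pi(\ell)$ be the parent of $\ell$, and let $V_\ell$ consist of $\ell$ and its descendants. Summation along the paths from the root gives

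$$
d=\sum_{\ell=1}^n\chi_{V_\ell}\,(d_\ell-d_{\pi(\ell)})\quad\text{for all }d\in\mathbb R^{n\times c}.
\tag{2.2}
$$

## 3. Optimality Conditions

### 3.1. The Tangent Cone and Its Span

For a set $J$ of cells with $\nu(J)\le K$, define

$$
U(J):=\{d\mid I(d)\subseteq J\},\qquad
T(J):=\{d\mid \nu(J\cup I(d))\le K\},\qquad
X(J):=\operatorname{span}T(J).
$$

The set $U(J)$ is a subspace, and $T(J)$ is the union of the subspaces $U(J')$ with $J'\supseteq J$ and $\nu(J')\le K$. Enlarging $J$ shrinks both $T(J)$ and $X(J)$. If $u\in F$ and $J\subseteq I(u)$, then $u\in T(J)$.

The first lemma corresponds to DHHM, Theorem 4.10. We include the proof because our setting is more general.

**Lemma 3.1.** *Let $u\in F$. The sets $F$ and $u+T(I(u))$ coincide in a neighborhood of $u$. In particular, $\mathcal T_F(u)=T(I(u))$.*

*Proof.* If $w$ is close to $u$, then $I(u)\subseteq I(w)$. On a cell outside $I(u)$, the vector $w$ is constant if and only if $w-u$ is. Hence $I(w)=I(u)\cup I(w-u)$, which gives the first claim. The second follows because $T(I(u))$ is a closed cone. ∎

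A linear functional is nonnegative on a union of subspaces exactly when it vanishes on their span. We therefore need to determine $X(J)$.

**Definition 3.2 (Admissible sets, classes).** Let $\nu(J)\le K$.

1. A set $V\subseteq\{1,\dots,n\}$ is *$J$-admissible* if $\operatorname{cut}_J(V)\le K-\nu(J)$.
2. Two vertices are *$J$-linked* if no $J$-admissible set contains exactly one of them. This is an equivalence relation. Its classes are the *$J$-classes*, and those not containing $0$ are called *free*.
3. In the cut tree for $J$, we put $A(J):=\{\ell\ge1\mid V_\ell\text{ is $J$-admissible}\}$.

**Theorem 3.3 (Span of the tangent cone).** *Let $\nu(J)\le K$. Then*

$$
X(J)=\{d\mid d\text{ is constant on every $J$-class}\},
$$

*and every $d\in X(J)$ satisfies*

$$
d=\sum_{\ell\in A(J)}\chi_{V_\ell}\,(d_\ell-d_{\pi(\ell)}).
\tag{3.1}
$$

*The $J$-classes are the components of the cut tree after deleting the edges $\{\ell,\pi(\ell)\}$ with $\ell\in A(J)$.*

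*Proof.* Let $Y$ be the subspace of vectors that are constant on every class. Suppose that $d\in T(J)$ and $d_a\neq d_b$. One of these values is nonzero, say $d_a$. The set $V:=\{\ell\mid d_\ell=d_a\}$ contains neither $0$ nor $b$, and $\delta(V)\subseteq I(d)$. Thus $V$ is admissible, and $a$ and $b$ are not linked. This proves $T(J)\subseteq Y$, hence $X(J)\subseteq Y$.

Now let $\ell\ge1$ with $\ell\notin A(J)$. By Theorem 2.2, every set $V$ containing exactly one of $\ell$ and $\pi(\ell)$ satisfies

$$
\operatorname{cut}_J(V)\ge\operatorname{cut}_J(V_\ell)>K-\nu(J).
$$

So $\ell$ and $\pi(\ell)$ are linked. For $d\in Y$, identity (2.2) therefore reduces to (3.1). Each summand in (3.1) belongs to $T(J)$, which proves $Y\subseteq X(J)$.

The same argument shows that vertices in one component of the pruned tree are linked. The tree path between vertices of different components contains an edge $\{\ell,\pi(\ell)\}$ with $\ell\in A(J)$, and the admissible set $V_\ell$ separates them. ∎

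### 3.2. Characterization of B-Stationarity

**Theorem 3.4 (Minimal characterization of B-stationarity).** *Let $f$ be differentiable at $u\in F$. Put $g:=\nabla f(u)$ and $J:=I(u)$, and let $C_1,\dots,C_r$ be the free $J$-classes. The following are equivalent:*

1. *$u$ is B-stationary.*
2. *$g(V)=0$ for every $J$-admissible set $V$.*
3. *$g(V_\ell)=0$ for every $\ell\in A(J)$.*
4. *$g(C_k)=0$ for $k=1,\dots,r$.*

*If $f$ is convex, they are also equivalent to each of the following:*

5. *$u$ minimizes $f$ over the subspace $X(J)$.*
6. *$u$ is a local minimizer of (2.1).*

*Moreover, $r=\#A(J)\le n$. The cone $\widehat{\mathcal N}_F(u)$ is the subspace $X(J)^\perp$ of codimension $cr$, so it cannot be described by fewer equations than those in (4), and*

$$
\operatorname{dist}\big(-g,\widehat{\mathcal N}_F(u)\big)^2=\sum_{k=1}^r\frac{|g(C_k)|^2}{\#C_k}.
\tag{3.2}
$$

*The classes are computed with $n$ maximum flow computations. If (3) fails for $\ell$, then $-\chi_{V_\ell}\,g(V_\ell)$ is a feasible descent direction.*

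*Proof.* By Lemma 3.1, $\widehat{\mathcal N}_F(u)=X(J)^\perp$, and (1) is equivalent to $g\perp X(J)$.

If $V$ is admissible, then $\chi_V\,g(V)\in T(J)$ and $\langle g,\chi_V\,g(V)\rangle=|g(V)|^2$. This shows that (1) implies (2), and it gives the descent direction. Clearly (2) implies (3), and (3) implies $g\perp X(J)$ by (3.1).

By Theorem 3.3, $X(J)$ is the orthogonal sum of the spaces $\{\chi_{C_k}\xi\mid\xi\in\mathbb R^c\}$. This gives the equivalence of (1) and (4), the codimension, and (3.2). Deleting $\#A(J)$ edges from a tree leaves $\#A(J)+1$ components, so $r=\#A(J)$. The number of flow computations is that of Theorem 2.2.

Finally, let $f$ be convex. Since $u\in X(J)$, the condition $g\perp X(J)$ is equivalent to (5). By Lemma 3.1, all feasible points near $u$ lie in $X(J)$, so (5) implies (6). Every local minimizer is B-stationary. ∎

In the finite element setting, the equivalence of (1) and (2) is the theorem of DHHM. Indeed, $\mathcal V(u)$ is the family of connected admissible sets, and the connected components of an admissible set are admissible. The sets in (4), in contrast, need not belong to $\mathcal V(u)$.

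**Example 3.5.** Let $n=5$, and take the six cells $\{a,b\}$ with $a\in\{1,2\}$ and $b\in\{3,4,5\}$, each of weight one. Let $K=2$ and $u=0$. The vertices $1$ and $2$ are joined by three paths with no cell in common, so they are linked. The free classes are $\{1,2\}$, $\{3\}$, $\{4\}$ and $\{5\}$. The first of them is neither connected nor admissible.

The cut tree does not depend on $K$, so one computation settles all budgets.

**Corollary 3.6.** *In the setting of Theorem 3.4, suppose that $g\ne0$, and let*

$$
\lambda:=\min\{\operatorname{cut}_J(V_\ell)\mid g(V_\ell)\ne0\}.
$$

*Then $\lambda\le\omega$, and $u$ is B-stationary precisely for the budgets $K$ with $\nu(J)\le K<\nu(J)+\lambda$.*

*Proof.* For $K=\nu(J)+\omega$, all singletons $\{\ell\}$ with $\ell\ge1$ are admissible, so (2) fails. Hence (3) fails, which shows that $\lambda$ is well defined and at most $\omega$. The second claim restates (3). ∎

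**Remark 3.7 (Planar meshes).** A split triangle has exactly two split edges. For a triangulation, $\operatorname{cut}_J$ is therefore the cut function of the mesh graph in which each triangle $i\notin J$ contributes $\nu_i/2$ to each of its edges. This graph is planar, and it stays planar when a connected Dirichlet boundary is contracted to the vertex $0$. A cut tree of a planar graph can be computed with $n(\log n)^{O(1)}$ operations (Borradaile, Sankowski, Wulff-Nilsen, 2015). The $g(V_\ell)$ are subtree sums, so given $g$, the whole test has this complexity.

## 4. Algorithmic Treatment

### 4.1. The Algorithm and Its Finite Termination

**Assumption 4.1 (Standing assumptions for this section).** The objective $f$ is convex, differentiable and radially unbounded.

Under this assumption, $f$ attains its minimum on every subspace. Theorem 3.4 suggests adding the cells of a violated cut to $I(u)$ and minimizing again. The difficulty is that other cells may become constant at the new minimizer. This releases budget, and the same cells may be added and removed many times.

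Algorithm 1 controls this effect in two ways. It tries to flatten the cells of smallest oscillation before it cuts. It also maintains a growing set $P$ of *locked* cells, which are certified to remain non-constant.

> **Algorithm 1.** Computation of a local minimizer of (2.1).
>
> **Require:** $u^{(0)}\in F$, for instance $u^{(0)}=0$.
>
> Let $u$ minimize $f$ over $U(I(u^{(0)}))$, and set $P\gets\emptyset$.
>
> **While** $u$ violates condition (3) of Theorem 3.4, do the following.
>
> 1. Write $I(u)\setminus P=\{i_1,\dots,i_p\}$ so that $\tau_j:=\operatorname{osc}_{i_j}(u)$ is nondecreasing. For $j=0,\dots,p$, set $J_j:=I(u)\setminus\{i_1,\dots,i_j\}$ and compute the cut tree for $J_j$. In that tree, let $\mathcal W_j:=\{\emptyset\}\cup\{V_\ell\mid\ell\in A(J_j)\}$.
> 2. (*Locking step.*) If some $j<p$ satisfies
>
> $$\min\{f(w)\mid w\in X(J_j),\ i\notin I(w)\}>f(u)\quad\text{for all }i\in J_j\setminus P,\tag{4.1}$$
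>
>    then set $P\gets J_j$.
> 3. (*Descent step.*) Otherwise, minimize $f$ over $U(J_j\cup\delta(V))$ for all $j=0,\dots,p$ and $V\in\mathcal W_j$. Replace $u$ by a minimizer with the smallest value.

By Theorem 3.3, every subproblem minimizes $f$ over a subspace given by explicit equalities between nodal values. An iteration needs at most $n_S+1$ cut trees and $n_S^2+(n_S+1)(n+1)$ such subproblems. The algorithm has no parameters.

**Lemma 4.2 (Invariants and finite termination).** *The following hold whenever the loop condition is evaluated:*

1. *$u\in F$, $P\subseteq I(u)$, and $u$ minimizes $f$ over $U(I(u))$.*
2. *Every $w\in T(P)$ with $f(w)\le f(u)$ satisfies $P\subseteq I(w)$.*

*Each descent step strictly decreases $f$ and produces a point of $T(P)$. There are at most $n_S$ locking steps. The algorithm stops at a local minimizer $u$ of (2.1) with $f(u)\le f(u^{(0)})$.*

*Proof.* A minimizer $u$ over a space $U(J')$ also minimizes over the subspace $U(I(u))$, and it is feasible if $\nu(J')\le K$. Hence both invariants hold initially.

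A locking step leaves $u$ unchanged and replaces $P$ by a set $J_j$ with $P\subsetneq J_j\subseteq I(u)$. Let $w\in T(J_j)$ satisfy $f(w)\le f(u)$. Since $T(J_j)\subseteq T(P)$, we have $P\subseteq I(w)$. Since $T(J_j)\subseteq X(J_j)$, condition (4.1) gives $J_j\setminus P\subseteq I(w)$. So the invariants are preserved. As $P$ grows strictly, there are at most $n_S$ such steps.

In a descent step, the descent direction from Theorem 3.4 lies in $U(J_0\cup\delta(V))$ for some $V\in\mathcal W_0$, and so does $u$. The new point $u^+$ therefore satisfies $f(u^+)<f(u)$. It minimizes $f$ over some $U(J')$ with $P\subseteq J'$ and $\nu(J')\le K$. Thus $u^+\in T(P)$, and (2) yields $P\subseteq I(u^+)$. This gives (1) for $u^+$. Property (2) persists because $f$ has decreased.

The values $f(u)$ belong to the finite set of numbers $\min_{U(J')}f$, so there are finitely many descent steps. The final point is a local minimizer by Theorem 3.4. ∎

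### 4.2. Iteration Complexity

**Assumption 4.3 (Additional assumptions for the complexity bound).** The objective $f$ is $\alpha$-strongly convex and $\nabla f$ is $\beta$-Lipschitz. We put $\kappa:=\beta/\alpha$ and $\theta:=8\kappa n^3$.

The next lemma compares the progress of a descent step with the progress available in each space $X(J_j)$. If the locking test fails for $j$, then the oscillation $\tau_{j+1}$ is small compared with the progress available in $X(J_j)$. Flattening the next cell is then cheap, and this controls the progress available in $X(J_{j+1})$.

**Lemma 4.4 (Progress of a descent step).** *Let Assumption 4.3 hold, and consider a descent step from $u$ to $u^+$. Put*

$$
G:=f(u)-f(u^+),\qquad \Gamma_j:=f(u)-\min_{X(J_j)}f\quad(j=0,\dots,p).
$$

*Then*

$$
\Gamma_j\le\theta^{2j+1}G\quad\text{for }j=0,\dots,p,
\tag{4.2}
$$

$$
\min_{U(P)}f\le f(u)+\theta\,\Gamma_p .
\tag{4.3}
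$$

*Proof.* Let $g:=\nabla f(u)$ and $\tau_0:=0$. Since $u\in X(J_0)\subseteq\dots\subseteq X(J_p)$, we have $0\le\Gamma_0\le\dots\le\Gamma_p$. Fix $j$, and choose $V\in\mathcal W_j$ such that $\gamma:=|g(V)|$ is maximal.

*Step 1: $\gamma$ controls $\Gamma_j$.* For $d\in X(J_j)$, formula (3.1) gives $|\langle g,d\rangle|\le\sqrt2\,n\gamma\|d\|$. By strong convexity,

$$
f(u+d)-f(u)\ge-\sqrt2\,n\gamma\|d\|+\frac\alpha2\|d\|^2\ge-\frac{n^2\gamma^2}{\alpha}.
$$

As $u\in X(J_j)$, it follows that

$$
\Gamma_j\le n^2\gamma^2/\alpha.
\tag{4.4}
$$

*Step 2: flattening.* Join two vertices by an edge if they lie in a common cell outside $J_j$. Choose a representative in each component of this graph, taking $0$ in its own component. Let $\hat u^j$ assign to each vertex the value of $u$ at its representative. Then $\hat u^j\in U(J_j)$.

Every cell outside $J_j$ has oscillation at most $\tau_j$, and every vertex is joined to its representative by at most $n$ edges. Hence $|\hat u^j_\ell-u_\ell|\le n\tau_j$ for all $\ell$. Moreover, $\hat u^j-u\in U(I(u))$, and $u$ minimizes $f$ over this space. Thus

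$$
\|\hat u^j-u\|^2\le n^3\tau_j^2,\qquad\langle g,\hat u^j-u\rangle=0.
\tag{4.5}
$$

*Step 3: cutting.* Let $z:=-(2\beta n)^{-1}\chi_V\,g(V)$. Then

$$
\langle g,z\rangle=-\frac{\gamma^2}{2\beta n},\qquad\|z\|^2\le\frac{\gamma^2}{4\beta^2n}.
$$

The point $\hat u^j+z$ lies in $U(J_j\cup\delta(V))$, which is one of the spaces searched in the descent step. The Lipschitz continuity of $\nabla f$ and (4.5) give

$$
f(u^+)\le f(u)+\langle g,z\rangle+\beta\|\hat u^j-u\|^2+\beta\|z\|^2
\le f(u)-\frac{\gamma^2}{4\beta n}+\beta n^3\tau_j^2 .
$$

Together with (4.4), this shows

$$
\Gamma_j\le\frac\theta2\big(G+\beta n^3\tau_j^2\big)\quad\text{for }j=0,\dots,p.
\tag{4.6}
$$

*Step 4: failure of the locking test.* Let $j<p$. Since (4.1) fails, there are $i\in J_j\setminus P$ and $w\in X(J_j)$ such that $w$ is constant on $S_i$ and $f(w)\le f(u)$. By strong convexity, both $u$ and $w$ lie within distance $\sqrt{2\Gamma_j/\alpha}$ of the minimizer of $f$ over $X(J_j)$. Because $i\in\{i_{j+1},\dots,i_p\}$, we obtain

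$$
\tau_{j+1}\le\operatorname{osc}_i(u)=\operatorname{osc}_i(u-w)\le\sqrt2\,\|u-w\|\le4\sqrt{\Gamma_j/\alpha}.
$$

Consequently,

$$
\beta n^3\tau_{j+1}^2\le2\theta\,\Gamma_j\quad\text{for }j=0,\dots,p-1.
\tag{4.7}
$$

*Step 5: conclusion.* By (4.6) and (4.7), we have $\Gamma_0\le\theta G/2$ and $\Gamma_j\le\theta G/2+\theta^2\Gamma_{j-1}$ for $j\ge1$. Since $\theta^2\ge2$,

$$
\Gamma_j\le\frac{\theta G}2\sum_{k=0}^j\theta^{2k}\le\theta^{2j+1}G,
$$

which is (4.2).

If $p=0$, then $u\in U(P)$ and (4.3) is immediate. Otherwise $\hat u^p\in U(P)$, and (4.5) and (4.7) give

$$
f(\hat u^p)\le f(u)+\frac\beta2n^3\tau_p^2\le f(u)+\theta\,\Gamma_{p-1}\le f(u)+\theta\,\Gamma_p .
$$

This proves (4.3). ∎

Define the *depth* of a descent step as the least $j$ with $X(J_j)=X(P)$. It exists because $J_p=P$. A *phase* is a maximal sequence of consecutive descent steps, so $P$ is fixed during a phase.

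**Lemma 4.5 (Length of a phase).** *Let Assumption 4.3 hold.*

1. *Every descent step has depth at most $\Delta$. Its depth is zero if it starts at a point with $\nu(I(u))\le K-\omega$.*
2. *For each integer $q\ge0$, a phase contains at most $2+\theta^{2q+1}\ln(1+\theta)$ steps of depth at most $q$.*

*Proof.* (1) If $K-\nu(J_j)\ge\omega$, then every singleton $\{\ell\}$ with $\ell\ge1$ is $J_j$-admissible. In that case $X(J_j)$ is the whole space, and so is $X(P)\supseteq X(J_j)$. The case $j=0$ gives the second claim. If $p\ge\Delta$, then $K-\nu(J_\Delta)\ge\Delta\min_i\nu_i\ge\omega$, so the depth is at most $\Delta$. If $p<\Delta$, the depth is at most $p$.

(2) Put

$$
E(u):=f(u)-\min_{X(P)}f,\qquad E_P:=\min_{U(P)}f-\min_{X(P)}f,\qquad\rho:=\theta^{-(2q+1)}.
$$

At the start of any step of the phase, $E(u)=\Gamma_p$. This number is positive, because the step decreases $f$ within $X(P)$. By (4.3),

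$$
E_P\le(1+\theta)\,E(u).
\tag{4.8}
$$

The space $U(P)$ is searched in every descent step, namely for $j=p$ and $V=\emptyset$. Hence $E\le E_P$ after the first step of the phase. Every step decreases $E$. A step of depth $j\le q$ has $\Gamma_j=E(u)$, so (4.2) gives $E(u^+)\le(1-\rho)E(u)$.

Suppose that the phase contains $t\ge2$ steps of depth at most $q$, and let $u$ be the starting point of the last one. At least $t-2$ of the others come after the first step of the phase. With (4.8), we find

$$
0<E(u)\le(1-\rho)^{t-2}E_P\le e^{-\rho(t-2)}(1+\theta)\,E(u).
$$

Therefore $t\le2+\rho^{-1}\ln(1+\theta)$. ∎

**Theorem 4.6 (Complexity of computing a local minimizer).** *Let Assumption 4.3 hold, and put*

$$
N_q:=(n_S+1)\big(3+\theta^{2q+1}\ln(1+\theta)\big),\qquad\theta=8\kappa n^3 .
$$

*For every $K\ge0$ and $u^{(0)}\in F$, the following hold.*

1. *Algorithm 1 stops after at most $N_\Delta$ iterations. Its output $u$ is B-stationary, is a local minimizer of (2.1), and satisfies $f(u)\le f(u^{(0)})$.*
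2. *Whatever the value of $\Delta$, after at most $N_0$ iterations the algorithm has reached a local minimizer of (2.1) for some budget $K'\in[K-\omega,K]$.*

*Proof.* By Lemma 4.2, there are at most $n_S$ locking steps and hence at most $n_S+1$ phases. By Lemma 4.5 (2), the locking steps and the descent steps of depth at most $q$ together number at most $N_q-1$. For $q=\Delta$ these are all the iterations, by Lemma 4.5 (1). This proves (1).

For $q=0$, we see that after at most $N_0-1$ iterations the algorithm either stops or is about to perform a descent step of positive depth. In the first case, take $K':=K$. In the second case, $K':=\nu(I(u))$ lies in $(K-\omega,K]$ by Lemma 4.5 (1). For the budget $K'$ we have $X(I(u))=U(I(u))$, and $u$ minimizes $f$ over this space by Lemma 4.2. Theorem 3.4 shows that $u$ is a local minimizer for the budget $K'$. ∎

The bound does not involve the starting value, the size of the smallest nonzero jump, or a tolerance. For quadratic objectives, it gives a polynomial algorithm in the usual sense.

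**Corollary 4.7 (Polynomial time).** *Consider instances of (2.1) with rational data and a strongly convex quadratic objective, for which $\Delta$ is bounded and $\kappa$ is bounded by a polynomial in $n$. Then Algorithm 1 computes an exact local minimizer in time polynomial in the encoding length of the input.*

*Proof.* The number of iterations is polynomial by Theorem 4.6. Each subspace in the algorithm is spanned by vectors $\chi_C\xi$, where the sets $C$ are disjoint and $\xi$ runs through the unit vectors of $\mathbb R^c$. Each subproblem is thus a positive definite linear system whose coefficients are sums of input numbers. Its solution is computable in polynomial time, and its encoding length has a polynomial bound that does not depend on the iteration. The remaining operations are maximum flows and arithmetic with these rational numbers, provided that oscillations are compared through their squares. ∎

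On a shape-regular, quasi-uniform family of meshes, each vertex lies in boundedly many cells and all cells have comparable volumes, so $\Delta$ is bounded. The stiffness matrix of the Dirichlet problem has condition number $O(h^{-2})$ on such meshes. The corollary therefore applies to the discrete energy minimization problem of DHHM without the fractional term, which is the form used in most of their experiments. It also applies to denoising, where $f(u)=\frac12\|u-y\|^2$ and $\kappa=1$. For the four-neighbor pixel grid with equal weights, $\Delta\le4$.

**Remark 4.8.** These are worst-case bounds with large exponents, and we make no claim about practical running times. We do not know whether the dependence of the exponent on $\Delta$ in Theorem 4.6 (1) is necessary, or whether $\kappa$ can be replaced by $\log\kappa$.

## 5. Hardness Results

This section shows that differentiability cannot be dropped, and that weakening the notion of stationarity does not make testing easier. Both examples use a one-dimensional mesh with a Dirichlet condition at the left end: $c=1$ and $S_i=\{i-1,i\}$ for $i=1,\dots,n$. The jumps $x_i(u):=u_i-u_{i-1}$ then form a linear coordinate system, and $I(u)=\operatorname{supp}x(u)$. We reduce from Vertex Cover and Subset Sum, which are NP-complete (Karp, 1972).

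DHHM assume that $f$ is Hadamard directionally differentiable, although (1.2) presupposes a gradient. The first result shows that under directional differentiability alone, no polynomial test exists unless P = NP.

**Proposition 5.1 (Nondifferentiable objectives).** *Let all weights be one, and let $f$ be the sum of $\frac12\|u\|^2$ and a maximum of finitely many linear functions. Then it is coNP-hard to decide whether $0$ is B-stationary, and NP-hard to compute a B-stationary point.*

*Proof.* Given a graph on $\{1,\dots,n\}$ with edge set $\mathcal E\ne\emptyset$, put

$$
\psi(u):=\max_{\{a,b\}\in\mathcal E}\big(-x_a(u)-x_b(u)\big),\qquad f(u):=\tfrac12\|u\|^2+\psi(u).
$$

If $\psi(d)<0$, then $I(d)$ is a vertex cover. Conversely, if $x(d)$ is the indicator vector of a vertex cover, then $\psi(d)\le-1$. Since $f'(0;\cdot)=\psi$ and $\mathcal T_F(0)=F$, the point $0$ is B-stationary if and only if there is no vertex cover of size at most $K$.

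Suppose that there is no such cover, and let $0\ne u\in F$. Then $-u\in\mathcal T_F(u)$ and $f'(u;-u)=-\|u\|^2-\psi(u)<0$, so $u$ is not B-stationary. B-stationary points exist, since $f$ has a global minimizer on the closed set $F$. Any one of them is nonzero exactly when a cover of size at most $K$ exists. ∎

A point $u\in F$ is *M-stationary* if $-\nabla f(u)$ is a limit of vectors in $\widehat{\mathcal N}_F(u^{(k)})$ for some sequence $u^{(k)}\to u$ in $F$. Every B-stationary point is M-stationary.

**Proposition 5.2 (M-stationarity).** *For integer weights and $f(u)=\frac12\|u\|^2+x_n(u)$, it is NP-hard to decide whether $0$ is M-stationary.*

*Proof.* Let $\nu_1,\dots,\nu_{n-1}$ and $K$ be positive integers, and let $\nu_n:=1$. Every set $J$ with $\nu(J)\le K$ equals $I(w)$ for feasible points $w$ arbitrarily close to $0$. There are finitely many such sets, so $0$ is M-stationary if and only if $\nabla f(0)\perp X(J)$ for one of them.

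We have $\langle\nabla f(0),d\rangle=x_n(d)$. This functional vanishes on $T(J)$ if and only if $\nu(J\cup\{n\})>K$. Because $\nu(J)\le K$ and all numbers are integers, this means that $n\notin J$ and $\nu(J)=K$. Hence $0$ is M-stationary if and only if some subfamily of $\nu_1,\dots,\nu_{n-1}$ has sum $K$. ∎
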